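# Halpern-type methods for zero points of nonaccretive operators in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern-type proximal algorithm with errors, with proximal parameters $r_n\to\infty$, in a real reflexive Banach space whose norm is uniformly Gâteaux differentiable. Strong convergence is known there for accretive operators that have a zero and satisfy a range condition. We keep the zero and a range condition, and replace accretivity by an inequality of Minty type tested only against bounded sequences of approximate zeros. The inequality may have a superlinear defect, provided $r_n$ grows fast enough. The iterates converge strongly to a zero of the closure of the operator. No convexity property of the norm and no fixed point property is assumed, and the resolvents may be multivalued. Applications to generalized nonexpansive mappings are given.

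**Key Words:** Zero point; Minty condition; Halpern iteration; Sunny nonexpansive retraction; Generalized nonexpansive mapping.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47J25.

## 1 Introduction-Preliminaries

Throughout, $E$ is a real reflexive Banach space, $C\subset E$ is nonempty, closed and convex, and
$$Jx=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$
We always assume that the norm is *uniformly Gâteaux differentiable*: for each $v\in E$, the quotient $(\|x+tv\|-\|x\|)/t$ converges as $t\to0$, uniformly for $\|x\|=1$. Then $J$ is single-valued, and each function $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on bounded sets. By convexity,
$$\|x\|^2+2\langle v,Jx\rangle\le\|x+v\|^2\le\|x\|^2+2\langle v,J(x+v)\rangle. \tag{1.1}$$
Hence, for fixed $v$ and uniformly for $x$ in bounded sets,
$$\|x+tv\|^2=\|x\|^2+2t\langle v,Jx\rangle+o(t). \tag{1.2}$$
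A retraction $Q$ of $C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $t\ge0$ and the argument lies in $C$.

For $A\subset E\times E$, we write $D(A)$, $R(A)$ and $\overline A$ for the domain, the range and the norm closure of the graph. The operator is *accretive* if $\langle a-b,J(x-y)\rangle\ge0$ for all $(x,a),(y,b)\in A$. Its resolvent is
$$J_rx=\{y:(x-y)/r\in Ay\},\qquad r>0.$$
We consider the algorithm
$$y_n\in J_{r_n}(x_n+e_{n+1}),\qquad x_{n+1}=\alpha_nu+\beta_ny_n+\gamma_nf_n,\qquad n\ge0. \tag{1.3}$$

Schemes of this kind combine Halpern's iteration [9] with proximal steps; see Kamimura and Takahashi [10] and Xu [23]. Wang, Cho and Qin [22, Theorem 2.1] proved strong convergence in the present class of spaces for accretive $A$ with a zero and $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$. They take $\alpha_n\to0$, $\sum\alpha_n=\infty$, $r_n\to\infty$ and summable errors. They also assume that weakly compact convex sets have the fixed point property for nonexpansive mappings. That assumption comes from the resolvent theorem of Reich [17] and Takahashi and Ueda [21]. According to the recent preprint [16], it holds in every reflexive space. Errors of order $o(\alpha_n)$ were treated in Hilbert spaces in [3]. Aoyama and Toyoda [1] showed that $\inf r_n>0$ suffices for accretive operators when $E$ is also uniformly convex.

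In Hilbert spaces monotonicity can be relaxed considerably. See [5, 12] for cohypomonotone operators, [15] for quasi-nonexpansive mappings with a demiclosedness assumption, and [7] for the weak Minty inequality. We know of no corresponding extension in the full class of spaces considered in [22]. The classical proof finds a zero in an asymptotic center by applying a fixed point theorem to a nonexpansive resolvent, and that step is lost without accretivity.

Our aim is to provide such an extension. Call a bounded sequence $\{y_n\}$ a *sequence of approximate zeros* if there are $b_n\in Ay_n$ with $b_n\to0$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We replace accretivity by the following condition.

**(M)** For every $(x,a)\in A$ and every sequence $\{y_n\}$ of approximate zeros,
$$\liminf_{n\to\infty}\langle a,J(x-y_n)\rangle\ge-\|a\|\,\omega(\|a\|).$$

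Accretive operators satisfy (M) with $\omega=0$. So does $\{(x,\lambda a):(x,a)\in B,\ 1\le\lambda\le2\}$ for accretive $B$, and so does $I-T$ for the generalized nonexpansive mappings of Section 3. The idea of testing against approximate solutions is taken from condition (L) of Llorens-Fuster and Moreno-Gálvez [14].

Theorem 2.2 proves convergence under (M), assuming a zero, a range condition, and that $\omega(1/r_n)$ is as small as an admissible error. It contains [22, Theorem 2.1]. We do not use [16]. Indeed, Example 2.4 shows that the corresponding existence theorem is false under (M), even on weakly compact convex sets. Our substitute is a reciprocity law, Lemma 1.5, which lets us start from one known zero and find the required one.

Given $\{\alpha_n\}\subset[0,1]$, call a nonnegative sequence *negligible* if it is bounded above by $\sigma_n+\alpha_n\varepsilon_n$, where $\sigma_n,\varepsilon_n\ge0$, $\sum\sigma_n<\infty$ and $\varepsilon_n\to0$. The first two lemmas are known.

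**Lemma 1.1** ([13]). *If $\sum\alpha_n=\infty$, $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\tau_n$ with $\{\tau_n\}$ negligible, then $s_n\to0$.*

**Lemma 1.2** ([18]). *Let $0<\lambda<1$, and let $\{x_n\},\{w_n\}$ be bounded sequences with $x_{n+1}=(1-\lambda)x_n+\lambda w_n$. If $\limsup_n(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $w_n-x_n\to0$.*

The next lemma is the usual last step of a Halpern argument, with a subsequence device in the spirit of [15].

**Lemma 1.3.** *Let $x_{n+1}=\alpha_nu+\beta_ny_n+\gamma_nf_n$ be convex combinations in $E$, where $\{f_n\}$ is bounded, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\{\gamma_n\}$ is negligible. Let $z\in E$, and suppose that for all large $n$,*
$$\|y_n-z\|^2+\chi_n\le\|x_n-z\|^2+\tau_n(1+\|x_n-z\|^2),$$
*where $\chi_n\ge0$ and $\{\tau_n\}$ is negligible. Then $\{x_n\}$ and $\{y_n\}$ are bounded. If also*
$$\limsup_i\langle u-z,J(y_{n_i}-z)\rangle\le0$$
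*along every subsequence with $\chi_{n_i}\to0$, then $x_n\to z$.*

**Proof.** Put $s_n=\|x_n-z\|^2$, and let $M$ bound $1+\|u-z\|^2$ and all $1+\|f_n-z\|^2$. For large $n$ we have $\gamma_n,\tau_n\le\sigma_n+\alpha_n/2$, with $\sum\sigma_n<\infty$. Set $m_n=\max\{1+s_n,3M\}$. Convexity gives
$$1+s_{n+1}\le(\tfrac32\alpha_n+\sigma_n)M+(1-\tfrac12\alpha_n+\sigma_n)m_n\le(1+2\sigma_n)m_n.$$
Thus both sequences are bounded, and $x_{n+1}-y_n\to0$.

By (1.1), for some constant $K$ and all large $n$,
$$s_{n+1}\le(1-\alpha_n)s_n+b_n+K(\tau_n+\gamma_n),$$
where
$$b_n=\max\{0,\ 2\alpha_n\langle u-z,J(x_{n+1}-z)\rangle-(1-\alpha_n)\chi_n\}.$$
Suppose that $b_n>\varepsilon\alpha_n$ along a subsequence, for some $\varepsilon>0$. Along it, $\chi_n\to0$ and $2\langle u-z,J(x_{n+1}-z)\rangle>\varepsilon$. Since $x_{n+1}-y_n\to0$, this contradicts the hypothesis. So $\{b_n\}$ is negligible, and Lemma 1.1 applies. ∎

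For the remaining lemmas, fix any function $g:C\to[0,\infty]$, to be thought of as a residual. Let $\mathcal S$ be the set of bounded sequences $\mathbf y=\{y_n\}$ in $C$ with $g(y_n)\to0$. Let $Z$ be the set of limits of the norm convergent members of $\mathcal S$, and assume $Z\ne\emptyset$. We call $\mathbf x=\{x_k\}\in\mathcal S$ a *shadow* of $x\in C$ if
$$\limsup_{k\to\infty}\,\limsup_{n\to\infty}\big(\|x_k-y_n\|-\|x-y_n\|\big)\le0\qquad\text{for all }\mathbf y\in\mathcal S. \tag{1.4}$$

Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on $\mathbb N$, taken weakly in $E$ and weak$^*$ in $E^*$. For $x\in E$ and $\mathbf y\in\mathcal S$, put
$$d_{\mathbf y}(x)=\operatorname{Lim}_n\|x-y_n\|,\qquad G_{\mathbf y}(x)=\operatorname{Lim}_nJ(x-y_n),\qquad\delta(x)=\inf_{\mathbf y\in\mathcal S}d_{\mathbf y}(x).$$
Each $d_{\mathbf y}$ is convex, $1$-Lipschitz and coercive. A diagonal selection shows that $Z=\{x:\delta(x)=0\}$. From (1.1) and (1.2),
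$$d_{\mathbf y}(x+v)^2\ge d_{\mathbf y}(x)^2+2\langle v,G_{\mathbf y}(x)\rangle, \tag{1.5}$$
$$d_{\mathbf y}(x+tv)^2=d_{\mathbf y}(x)^2+2t\langle v,G_{\mathbf y}(x)\rangle+o(t). \tag{1.6}$$
For fixed $v$, the remainder is uniform over any family of pairs $(x,\mathbf y)$ on which $d_{\mathbf y}(x)$ is bounded. Also, $\langle v,G_{\mathbf y}(\cdot)\rangle$ is uniformly continuous on bounded sets.

For $x,x'\in C$, write $x'\preceq x$ if $d_{\mathbf y}(x')\le d_{\mathbf y}(x)$ for every $\mathbf y\in\mathcal S$. Call $c\in C$ *minimal* if $x\preceq c$ implies $c\preceq x$. This is an asymptotic form of the minimal points of Beauzamy and Maurey [2]. The next lemma adapts the principles of Ekeland [8] and of Brézis and Browder [4].

**Lemma 1.4.** *Let $F:C\to[0,\infty)$ satisfy $\sqrt{F(x')}\le\sqrt{F(x)}+2t$ whenever $t\ge0$ and $d_{\mathbf y}(x')\le d_{\mathbf y}(x)+t$ for all $\mathbf y\in\mathcal S$. For $x_0\in C$ and $\eta>0$, there is a minimal point $c$ such that*
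$$F(c)\le F(x_0),\qquad F(c)\le F(x)+\eta\|x-c\|\quad(x\in C).$$
*Moreover, every $x_0\in C$ has a minimal point $c\preceq x_0$.*

**Proof.** Define a preorder by declaring $x'\sqsubseteq x$ when
$$F(x')\le F(x)\quad\text{and}\quad F(x')+\eta d_{\mathbf y}(x')\le F(x)+\eta d_{\mathbf y}(x)\ \text{ for all }\mathbf y.$$
Let $\Gamma$ be a nonempty chain and $m=\inf_\Gamma F$. For $x\in\Gamma$, the sets
$$K_x=\{w\in C:\ m+\eta d_{\mathbf y}(w)\le F(x)+\eta d_{\mathbf y}(x)\ \text{ for all }\mathbf y\}$$
are nonempty, nested, bounded, closed and convex. Hence they have a common point $w$. The assumption on $F$ gives
$$\sqrt{F(w)}\le\sqrt{F(x)}+2(F(x)-m)/\eta\qquad(x\in\Gamma).$$
So $F(w)\le m$, and $w$ is a lower bound of $\Gamma$. By Zorn's lemma there is $c\sqsubseteq x_0$ such that $x\sqsubseteq c$ implies $c\sqsubseteq x$.

If $x\preceq c$, then $F(x)\le F(c)$ and hence $x\sqsubseteq c$. It follows that $F(x)=F(c)$ and $d_{\mathbf y}(x)=d_{\mathbf y}(c)$ for all $\mathbf y$. Thus $c$ is minimal. If $F(x)+\eta\|x-c\|<F(c)$, then again $x\sqsubseteq c$, which gives the contradiction $F(x)=F(c)$. For the last assertion take $F=0$. ∎

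Part (b) of the following lemma plays the role of the Goebel–Karlovitz lemma for minimal invariant sets; compare [11].

**Lemma 1.5.** *Let $c,c'$ be minimal points with shadows $\mathbf x,\mathbf x'$. Then*

(a) $d_{\mathbf x}(c')=d_{\mathbf x'}(c)$ *and* $G_{\mathbf x}(c')=-G_{\mathbf x'}(c)$;

(b) $G_{\mathbf x}(c)=0$ *and* $d_{\mathbf x}(c)=\min_Ed_{\mathbf x}=\delta(c)$.

**Proof.** Put $w=\operatorname{Lim}x_k$ and $w'=\operatorname{Lim}x'_n$, both of which lie in $C$. Weak lower semicontinuity and (1.4) give
$$d_{\mathbf y}(w)\le\operatorname{Lim}_kd_{\mathbf y}(x_k)\le d_{\mathbf y}(c)\qquad(\mathbf y\in\mathcal S). \tag{1.7}$$
By convexity, every point of the segment $[c,w]$ is $\preceq c$. So every $d_{\mathbf y}$ is constant on this segment, and equality holds throughout (1.7). In particular, $\langle w-c,G_{\mathbf y}(c)\rangle=0$. By (1.5), $G_{\mathbf y}(c)$ is therefore a subgradient of $d_{\mathbf y}^2/2$ at $w$. Hence $G_{\mathbf y}(w)=G_{\mathbf y}(c)$. The same statements hold for $c'$ and $w'$.

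Let $h_{kn}=x_k-x'_n$ and $\kappa=d_{\mathbf x'}(c)$. Then
$$\kappa=\operatorname{Lim}_k\operatorname{Lim}_n\|h_{kn}\|\ge\operatorname{Lim}_k\|x_k-w'\|=d_{\mathbf x}(c').$$
Interchanging the two points proves the first identity in (a).

Next put $\xi_k=J(x_k-w')$ and $\zeta_n=J(w-x'_n)$. Their norms tend to $\kappa$ along the ultrafilter, and their limits are $\xi=-G_{\mathbf x}(c')$ and $\zeta=G_{\mathbf x'}(c)$. Moreover,
$$\operatorname{Lim}_k\operatorname{Lim}_n\langle h_{kn},\xi_k\rangle=\operatorname{Lim}_k\|x_k-w'\|^2=\kappa^2,$$
$$\operatorname{Lim}_k\operatorname{Lim}_n\langle h_{kn},\zeta_n\rangle=\kappa^2+\operatorname{Lim}_k\langle x_k-w,\zeta\rangle=\kappa^2.$$
Fix $v\in E$ and $t>0$. Apply $\|h\|^2\ge2\langle h,x^*\rangle-\|x^*\|^2$ to the pairs $(h_{kn}+tv,\xi_k)$ and $(h_{kn}-tv,\zeta_n)$. This yields
$$\operatorname{Lim}_k\operatorname{Lim}_n\big(\|h_{kn}+tv\|^2+\|h_{kn}-tv\|^2\big)\ge2\kappa^2+2t\langle v,\xi-\zeta\rangle.$$
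By (1.2), the left side is $2\kappa^2+o(t)$. Thus $\langle v,\xi-\zeta\rangle\le0$ for every $v$, and (a) follows.

Taking $c'=c$ and $\mathbf x'=\mathbf x$ gives $G_{\mathbf x}(c)=0$, so $c$ minimizes $d_{\mathbf x}$ on $E$. Finally, for $\mathbf y\in\mathcal S$ and $\bar y=\operatorname{Lim}y_n$,
$$d_{\mathbf x}(c)\le d_{\mathbf x}(\bar y)\le\operatorname{Lim}_kd_{\mathbf y}(x_k)\le d_{\mathbf y}(c).$$
Hence $d_{\mathbf x}(c)=\delta(c)$. ∎

## 2 Main results

**Theorem 2.1.** *Let $E$ be a real reflexive Banach space with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be nonempty, closed and convex. Let $g:C\to[0,\infty]$, define $\mathcal S$ and $Z$ as above, and assume $Z\neq\emptyset$. The following are equivalent.*

(i) *Every point of $C$ has a shadow.*

(ii) *For every $u\in C$ there is $z\in Z$ such that*
$$\limsup_{n\to\infty}\langle u-z,J(y_n-z)\rangle\le0\qquad\text{for all }\mathbf y\in\mathcal S. \tag{2.1}$$

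*In this case $z=Qu$ is unique, and $Q$ is a sunny nonexpansive retraction of $C$ onto $Z$.*

**Proof.** If (ii) holds, (1.1) gives $\limsup_n(\|z-y_n\|^2-\|u-y_n\|^2)\le0$ for every $\mathbf y\in\mathcal S$. So any member of $\mathcal S$ converging to $z$ is a shadow of $u$.

Assume (i). Fix $u\in C$ and $p\in Z$, and put $R=\|u-p\|$. Note that $\|\cdot-p\|$ is one of the functions $d_{\mathbf y}$.

*First, we construct an auxiliary sequence.* By Lemma 1.4, choose minimal points $c_n$ with
$$c_1\preceq p,\qquad c_{n+1}\preceq v_n:=c_n+\tfrac1n(u-c_n).$$
By induction, $\|c_n-p\|\le R$ and $\|v_n-p\|\le R$. Thus $v_n-c_n\to0$. Choose a shadow of each $c_n$, and denote its associated functions by $d_n$ and $G_n$. By (1.4), $d_n(p)\le R$.

For bounded real sequences define
$$\mu(t_n)=\operatorname{Lim}_N\frac{\sum_{n=1}^Nt_n/n}{\sum_{n=1}^N1/n}.$$
This positive linear functional extends the ordinary limit. For $\mathbf y\in\mathcal S$, (1.5) gives
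$$d_{\mathbf y}(c_{n+1})^2\le d_{\mathbf y}(v_n)^2\le d_{\mathbf y}(c_n)^2+\tfrac2n\langle u-c_n,G_{\mathbf y}(v_n)\rangle.$$
Summing over $n$ and using $v_n-c_n\to0$, we obtain
$$\mu\big(\langle u-v_n,G_{\mathbf y}(v_n)\rangle\big)\ge0\qquad(\mathbf y\in\mathcal S). \tag{2.2}$$

Set $\Phi(x)=\mu(d_n(x)^2)$. Then $\delta^2\le\Phi$ and $\Phi(p)\le R^2$. By Minkowski's inequality, $\sqrt\Phi$ is $1$-Lipschitz and
$$\|x-x'\|\le\sqrt{\Phi(x)}+\sqrt{\Phi(x')}. \tag{2.3}$$

*Next, we estimate $\Phi$ and $\delta$ near an arbitrary minimal point $c$.* Let $\mathbf x$ be a shadow of $c$. By (1.5) and Lemma 1.5(b),
$$2\langle v_n-c,G_{\mathbf x}(v_n)\rangle\ge d_{\mathbf x}(v_n)^2-\delta(c)^2.$$
Together with (2.2), this gives
$$2\mu\big(\langle u-c,G_{\mathbf x}(v_n)\rangle\big)\ge\mu\big(d_{\mathbf x}(v_n)^2\big)-\delta(c)^2.$$
The vector $u-c$ is fixed, so uniform continuity allows us to replace $v_n$ by $c_n$. By Lemma 1.5(a), $G_{\mathbf x}(c_n)=-G_n(c)$ and $d_{\mathbf x}(c_n)=d_n(c)$. Therefore
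$$2\mu\big(\langle u-c,G_n(c)\rangle\big)\le\delta(c)^2-\Phi(c).$$
Since $\{d_n(c)\}$ is bounded, the uniformity in (1.6) shows that, as $t\downarrow0$,
$$\Phi(c+t(u-c))\le\Phi(c)-t\big(\Phi(c)-\delta(c)^2\big)+o(t). \tag{2.4}$$
Also, by Lemma 1.5(b) and (1.6),
$$\delta(c+t(u-c))^2\le d_{\mathbf x}(c+t(u-c))^2=\delta(c)^2+o(t). \tag{2.5}$$

*We now show that $\Phi$ vanishes at a point of $Z$.* Let $0<\varepsilon<1$. By Minkowski's inequality, $F=\delta^2+\varepsilon\Phi$ satisfies the hypothesis of Lemma 1.4. Apply that lemma with $x_0=p$ and $\eta=\varepsilon^2$. Since $\delta(p)=0$, the resulting minimal point $c$ satisfies $F(c)\le\varepsilon R^2$. With (2.3), this gives
$$\delta(c)^2\le\varepsilon R^2,\qquad\Phi(c)\le R^2,\qquad\|u-c\|\le3R.$$
The variational inequality in Lemma 1.4, together with (2.4) and (2.5), yields
$$-3R\varepsilon^2t\le F(c+t(u-c))-F(c)\le-\varepsilon t\big(\Phi(c)-\delta(c)^2\big)+o(t).$$
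Dividing by $\varepsilon t$ and letting $t\downarrow0$, we find $\Phi(c)\le\varepsilon(R^2+3R)$. Thus $\inf_C\Phi=0$.

By (2.3), a minimizing sequence is Cauchy. Its limit $z\in C$ satisfies $\Phi(z)=0$. Hence $\delta(z)=0$, that is, $z\in Z$.

*Finally, we prove (2.1).* Since $c_n$ minimizes $d_n$,
$$\|c_n-z\|\le d_n(c_n)+d_n(z)\le2d_n(z).$$
Consequently $\mu(\|v_n-z\|^2)=0$. Fix $\mathbf y\in\mathcal S$. The function $H(x)=\langle u-x,G_{\mathbf y}(x)\rangle$ is continuous at $z$ and bounded on bounded sets. So for every $\varepsilon>0$ there is $K$ such that
$$|H(v_n)-H(z)|\le\varepsilon+K\|v_n-z\|^2\qquad\text{for all }n.$$
Now (2.2) gives $H(z)\ge0$, which means $\operatorname{Lim}_n\langle u-z,J(y_n-z)\rangle\le0$. Every subsequence of $\mathbf y$ also belongs to $\mathcal S$, and (2.1) follows.

Applying (2.1) to convergent sequences gives $\langle u-z,J(q-z)\rangle\le0$ for all $q\in Z$. If $z'$ corresponds to $u'$, adding two such inequalities gives
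$$\|z-z'\|^2\le\langle u-u',J(z-z')\rangle.$$
This proves uniqueness and nonexpansiveness. For $u\in Z$, the choice $q=u$ gives $Qu=u$. Lastly, (2.1) is preserved when $u-z$ is multiplied by a nonnegative number, so $Q$ is sunny. ∎

**Theorem 2.2.** *Let $E$ and $C$ be as in Theorem 2.1. Let $A\subset E\times E$ satisfy* (M) *with modulus $\omega$, and assume that $D(A)\subset C$ and $Z:=\overline A^{\,-1}(0)\ne\emptyset$. Suppose that each point of $C$ belongs to $R(I+rA)$ for arbitrarily large $r$.*

*Let $\{x_n\}$ and $\{y_n\}$ be any sequences satisfying (1.3), where $u\in C$, $x_0\in E$, $\{f_n\}\subset E$ is bounded, $r_n>0$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$. Assume that*

(a) $\alpha_n+\beta_n+\gamma_n=1$;

(b) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(c) $\{\gamma_n+\|e_{n+1}\|+\omega(1/r_n)\}$ *is negligible;*

(d) $r_n\to\infty$.

*Then $x_n\to Qu$ strongly, where $Q$ is a sunny nonexpansive retraction of $C$ onto $Z$ that depends only on $A$ and $C$. Furthermore:*

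1. *if $t_k\to\infty$ and $z_k\in J_{t_k}u$, then $z_k\to Qu$;*
2. *$Z=A^{-1}(0)$ if $A$ is closed, or if $\omega(t)=\rho t$ with $\rho\ge0$;*
3. *if $E$ is uniformly convex and $\omega=0$, then* (d) *may be replaced by $\liminf r_n>0$.*

**Proof.** Put $g(x)=\inf\{\|a\|:a\in Ax\}$, with $\inf\emptyset=\infty$. Apart from finitely many terms, the members of $\mathcal S$ are the sequences of approximate zeros. The two definitions of $Z$ agree.

First, we estimate the resolvent. Let $x'\in J_rx$, $h=\|x-x'\|$ and $\theta=\omega(1/r)$. Concavity and monotonicity give $\omega(h/r)\le(1+h)\theta$. Thus, for $\{q_n\}\in\mathcal S$, (M) implies
$$\liminf_n\langle x-x',J(x'-q_n)\rangle\ge-\theta h(1+h). \tag{2.6}$$
By (1.1),
$$\limsup_n\big(\|x'-q_n\|^2-\|x-q_n\|^2\big)\le2\theta h(1+h). \tag{2.7}$$
Take $q_n\to p\in Z$. Since $2h(1+h)\le1+6\|x-p\|^2+6\|x'-p\|^2$, we obtain
$$(1-6\theta)(1+\|x'-p\|^2)\le(1+6\theta)(1+\|x-p\|^2).$$
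For $\theta\le1/12$, it follows that
$$1+\|x'-p\|^2\le(1+24\theta)(1+\|x-p\|^2). \tag{2.8}$$

Next, let $x\in C$, $t_k\to\infty$ and $z_k\in J_{t_k}x$. Such sequences exist by the range condition. By (2.8), $\{z_k\}$ is bounded, so $g(z_k)\le\|x-z_k\|/t_k\to0$. By (2.7), it is a shadow of $x$. Theorem 2.1 now supplies $Q$, and we put $z=Qu$.

For $x=u$, apply (2.6) with $q_n\to z$. This gives
$$\|z_k-z\|^2\le\langle u-z,J(z_k-z)\rangle+o(1),$$
and assertion 1 follows from (2.1).

We turn to the algorithm. Put $w_n=x_n+e_{n+1}$. For large $n$ we have $\|e_{n+1}\|\le1$, and hence
$$1+\|w_n-z\|^2\le(1+2\|e_{n+1}\|)(1+\|x_n-z\|^2). \tag{2.9}$$
By (2.8) and (2.9), the inequality in Lemma 1.3 holds with
$$\chi_n=0,\qquad\tau_n=24\,\omega(1/r_n)+6\|e_{n+1}\|.$$
Therefore $\{x_n\}$ and $\{y_n\}$ are bounded, and $g(y_n)\le\|w_n-y_n\|/r_n\to0$. Now (2.1) and Lemma 1.3 give $x_n\to z$.

Assertion 2 is clear for closed $A$. If $\omega(t)=\rho t$ and $p\in Z$, choose $r>\rho$ and $x'\in J_rp$. Applying (M) to a sequence converging to $p$ gives $\|p-x'\|^2\le(\rho/r)\|p-x'\|^2$. Thus $x'=p$ and $0\in Ap$.

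For assertion 3, (M) gives $\langle w_n-y_n,J(y_n-z)\rangle\ge0$. By (1.1),
$$\|y_n-z\|\le\|\tfrac12(w_n+y_n)-z\|\le\|w_n-z\|.$$
Use Lemma 1.3 with $\chi_n=\|w_n-z\|^2-\|y_n-z\|^2$ and $\tau_n=2\|e_{n+1}\|$. If $\chi_{n_i}\to0$, uniform convexity gives $w_{n_i}-y_{n_i}\to0$. Then $g(y_{n_i})\to0$, and (2.1) applies. ∎

The following special case includes the Banach space form of cohypomonotonicity.

**Corollary 2.3.** *Let $E$ and $C$ be as in Theorem 2.1, and let $\rho\ge0$. Suppose that $A$ has a zero, that $D(A)\subset C\subset R(I+rA)$ for all large $r$, and that*
$$\langle a-b,J(x-y)\rangle\ge-\rho\|a-b\|^2\qquad\text{for all }(x,a),(y,b)\in A.$$
*Let (1.3) hold with data as in Theorem 2.2. Assume* (a), (b) *and* (d)*, and let $\{\gamma_n+\|e_{n+1}\|+\rho/r_n\}$ be negligible. Then $\{x_n\}$ converges strongly to a zero of $A$.*

**Proof.** Condition (M) holds with $\omega(t)=\rho t$. ∎

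For $\rho=0$, this contains [22, Theorem 2.1], whose bounded sequence $\{Pf_n\}$ is our $\{f_n\}$.

In a Hilbert space and under our range condition, (M) with $\omega=0$ reduces to two familiar assumptions: every zero satisfies Minty's inequality, and weak cluster points of approximate zeros are zeros. The substance of Theorem 2.2 is that (M) suffices in every space considered in [22].

The first example explains why an existence theorem on invariant sets cannot replace the proof of Theorem 2.1.

**Example 2.4.** Start from a renorming of $\ell^2$ of James's type, $|x|=\max\{\|x\|_\infty,\|x\|_2/2\}$. Let $E$ be $\ell^2$ with the equivalent norm whose dual is given by
$$\|\xi\|_*^2=|\xi|_*^2+\sum_k2^{-k}\xi_k^2.$$
If $\xi^n,\zeta^n$ are unit functionals with $\|\xi^n+\zeta^n\|_*\to2$, the parallelogram identity for the last term shows that $\xi^n-\zeta^n\to0$ coordinatewise, hence weak$^*$. By Šmulyan's criterion [6, Section II.6], this property is equivalent to uniform Gâteaux differentiability of the norm of $E$.

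Let $\{b_k\}$ be the unit vector basis. Since $(1+2^{-n})^{-1/2}|x_n|\le\|x\|\le|x|$, we have $\|b_k-b_n\|\le1$ and $\liminf_n\|x-b_n\|\ge1$ for every $x\in E$. Taking $x=b_k+ta$ and using (1.2) gives
$$\liminf_n\langle a,J(b_k-b_n)\rangle\ge0\qquad(a\in E).$$
Consequently, the closed operator
$$A=\{(b_k,a):k\ge1,\ \|a\|\ge1/k\}$$
satisfies (M) with $\omega=0$. For every $x\in E$ and $r>0$, we have $b_k\in J_rx$ for all large $k$, so $R(I+rA)=E$. All resolvents take their values in the weakly compact convex set $\overline{\operatorname{co}}\{b_k\}$. Nevertheless, $A$ has no zero.

The second example concerns the two restrictions on the defect.

**Example 2.5.** Let $C=E$ be the Euclidean plane, $K=[-1,1]\times\{0\}$, and $N_K$ the normal cone operator. Take $\gamma_n=0$ and $e_n=0$. Both operators below are closed, have zero set $K$, and contain $N_K$. In particular, they satisfy the range condition.

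(i) *The modulus cannot be replaced by a positive constant, however small.* For $0<\varepsilon<1$, let
$$A=N_K\cup\{(x,a):x\in K,\ |a_1|\le\varepsilon|a_2|\}.$$
The inequality in (M) holds with $\omega\equiv2\varepsilon$. Take $u=x_0=(0,1)$. For any $\{r_n\}$ we may choose $y_n=(s_n,0)$, where $s_0=0$ and
$$s_{n+1}=(1-\alpha_n)s_n\pm\varepsilon\alpha_n.$$
Under (b), sufficiently long runs of each sign make $\{x_n\}$ diverge.

(ii) *The term $\omega(1/r_n)$ cannot be deleted from* (c). Let
$$A=N_K\cup\{((s,t),a):|s|\le1,\ t^2\le|a_2|,\ |a_1|\le|a_2|^{3/2}\}.$$
Approximate zeros cluster only in $K$, and (M) holds with $\omega(t)=3\sqrt t$. Take $u=x_0=0$, $\alpha_n=1/(n+2)$ and $r_n=(n+1)^{1/4}$.

At odd steps, let $y_n$ be the projection of $x_n$ onto $K$. At even steps we then have $x_n=(s,0)\in K$, and we may choose $y_n=(s',1/r_n)$ whenever $|s'|\le1$ and $|s'-s|\le(n+1)^{-1/2}$. These permitted displacements are not summable, and they dominate $\alpha_n+\alpha_{n+1}$. So the first coordinate can be made to pass above $1/2$ and below $-1/2$ infinitely often.

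## 3 Applications

Theorem 2.1 also applies when no resolvent is available. Let $T:C\to C$ have fixed point set $F(T)$. Following [14], with attention restricted to bounded sets and sequences, we say that $T$ satisfies *condition* (L) if:

(L1) every nonempty, bounded, closed, convex, $T$-invariant subset of $C$ contains a sequence with $y_n-Ty_n\to0$;

(L2) $\limsup_n\|Tx-y_n\|\le\limsup_n\|x-y_n\|$ for every $x\in C$ and every bounded sequence in $C$ with $y_n-Ty_n\to0$.

**Theorem 3.1.** *Let $E$ and $C$ be as in Theorem 2.1, and let $T:C\to C$ satisfy* (L) *with $F(T)\neq\emptyset$. Then there is a sunny nonexpansive retraction $Q$ of $C$ onto $F(T)$. Let $u,x_0\in C$, $0<\lambda\le1$, and*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\lambda)x_n+\lambda Tx_n\big), \tag{3.1}$$
*where $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n\to Qu$ if and only if $x_n-Tx_n\to0$.*

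**Proof.** Take $g(x)=\|x-Tx\|$. Applied to convergent sequences, (L2) gives $Z=F(T)$ and $\|Tx-p\|\le\|x-p\|$ for $p\in F(T)$.

For $x\in C$, the set
$$K_x=\{w\in C:\limsup_n(\|w-y_n\|-\|x-y_n\|)\le0\ \text{ for all }\mathbf y\in\mathcal S\}$$
contains $x$ and is bounded, closed and convex. It is $T$-invariant by (L2), applied to subsequences. The sequence in $K_x$ supplied by (L1) is a shadow of $x$. Thus Theorem 2.1 gives $Q$.

Apply Lemma 1.3 with $z=Qu$, $y_n=(1-\lambda)x_n+\lambda Tx_n$ and $\gamma_n=\tau_n=\chi_n=0$. The iterates are bounded. If $x_n-Tx_n\to0$, then $\{x_n\}\in\mathcal S$ and $y_n-x_n\to0$. So (2.1) and Lemma 1.3 give $x_n\to z$. The converse follows from $\|Tx_n-z\|\le\|x_n-z\|$. ∎

Suzuki's *condition* (C) [20] requires that
$$\tfrac12\|x-Tx\|\le\|x-y\|\quad\Longrightarrow\quad\|Tx-Ty\|\le\|x-y\|.$$
Such mappings need not be continuous. For nonexpansive $T$, the scheme (3.1) was analyzed in [19].

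**Theorem 3.2.** *Let $E$ and $C$ be as in Theorem 2.1, and let $T:C\to C$ satisfy* (C) *with $F(T)\ne\emptyset$. Let $u,x_0\in C$, $1/2<\lambda<1$, $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the sequence (3.1) converges strongly to a fixed point of $T$.*

**Proof.** By [20, Lemmas 6 and 7], $T$ satisfies (L1) and
$$\|x-Ty\|\le3\|x-Tx\|+\|x-y\|\qquad(x,y\in C). \tag{3.2}$$
Hence $T$ satisfies (L). As in the preceding proof, $\{x_n\}$ and $\{Tx_n\}$ are bounded. We may therefore write
$$x_{n+1}-x_n=\lambda(Tx_n-x_n)+h_n,\qquad h_n\to0.$$

If $\frac12\|x_n-Tx_n\|\le\|x_{n+1}-x_n\|$, then (C) gives $\|Tx_{n+1}-Tx_n\|\le\|x_{n+1}-x_n\|$. Otherwise $(\lambda-\frac12)\|x_n-Tx_n\|\le\|h_n\|$, and (3.2) gives
$$\|Tx_{n+1}-Tx_n\|\le\|x_{n+1}-x_n\|+\frac{4\|h_n\|}{\lambda-1/2}.$$
Lemma 1.2, with $w_n=Tx_n+h_n/\lambda$, now shows that $x_n-Tx_n\to0$. The conclusion follows from Theorem 3.1. ∎
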